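# High-Probability Guarantees of Decentralized SGD Without Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential tail bounds for unmodified Decentralized SGD (DSGD) rely on light-tailed noise. For the user-averaged error this is unavoidable, since one outlier can ruin an average. We ask how many *users* the outliers can ruin. For strongly convex costs and noise with only a finite variance, we show that the probability that a constant fraction of users fails is exponentially small in a covering number of the network, measured in the Green distance of the gossip walk. For fixed step-sizes, the exponent is tight up to absolute constants on every transitive network, and we give a nearly matching lower bound on every undirected network. The usual ranking of networks is then reversed. On a suitably weighted ring whose users share a minimizer, 90% of the last iterates attain the sub-Gaussian rate $\mathcal O(\log(1/\delta)/(nT))$, with no clipping. At high confidence, the best steady-state speed-up is nearly linear in $n$ on the planar torus, scales as $n^{2/D}$ on tori of dimension $D\ge3$, and is bounded on the complete graph. For heterogeneous costs, the sub-Gaussian rate holds at most iterations on every connected network.

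## 1. Introduction

In decentralized learning, $n$ users train a common model by alternating local gradient steps with averaging over a network. Most guarantees for such methods bound the mean-squared error (MSE). A high-probability (HP) guarantee instead bounds the error of a single run with probability $1-\delta$, ideally at a cost proportional to $\log(1/\delta)$.

Armacki and Sayed (2025) proved that DSGD has HP guarantees, with a linear speed-up in $n$, under the conditions on the cost used in MSE analyses. One gap between the two theories remains: MSE bounds need a finite noise variance, while their HP bounds need sub-Gaussian noise. They remark that light tails cannot be avoided unless the gradient estimator is changed, for instance by clipping or a median of means.

For their error metric, an average over users, a finite variance is indeed insufficient. However, DSGD produces $n$ models, and a large average does not reveal whether one user failed or all of them did. Communication averages out ordinary noise, but it also carries each outlier to users who never sampled it. This raises the following question.

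*Under the MSE assumptions alone, how likely is it that most users fail in the same run, and which networks make this least likely?*

### 1.1 Literature Review

**Decentralized MSE Convergence.** Koloskova et al. (2020) give rates for DSGD in terms of the spectral gap. Vogels et al. (2022) introduce an effective number of neighbours, and Takezawa et al. (2026) give rates involving the whole spectrum. Bamieh et al. (2012) describe how the variance of noisy consensus on a lattice depends on its dimension. Through Markov's inequality, MSE bounds yield only a $1/\delta$ dependence on the confidence level.

**Decentralized HP Convergence.** Lu et al. (2024), Armacki and Sayed (2025) and Armacki et al. (2026a) work under sub-Gaussian conditions. For heavy tails, Gorbunov et al. (2024) and Armacki et al. (2026b) use clipping. Two works study the tails of unmodified DSGD. Gürbüzbalaban et al. (2022) compare the polynomial tail indices that multiplicative noise produces in centralized and decentralized runs. Li et al. (2026) show that the error of a given user can remain non-Gaussian on large tori. Our question concerns the joint failure of many users.

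**Confidence Amplification.** The last iterate of centralized SGD has polynomial tails under finite variance (Sadiev et al., 2023). The classical remedy is to take a median of independent runs (Nemirovski and Yudin, 1983; Minsker, 2015; Hsu and Sabato, 2016; Davis et al., 2021). This is the closest earlier idea, and it corresponds to a network of disconnected clusters. Its analysis uses the fact that an outlier, however large, spoils only one run. In a connected network, a large enough outlier spoils every model.

### 1.2 Contributions

We answer the question with upper and lower bounds expressed through one covering number. The upper bound holds on every undirected network (Theorem 3.4). It is nearly matched on every such network (Theorem 3.5), and matched up to absolute constants on transitive ones (Theorem 3.6).

We then show that the ring attains the optimal sub-Gaussian rate (Theorem 3.7), and find the best speed-up on tori and expanders (Theorem 3.8). Theorem 3.9 treats heterogeneous costs. As far as we know, these are the first guarantees for unmodified DSGD that combine finite variance, linear speed-up and a $\log(1/\delta)$ dependence.

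**Novelty.** The moment-generating function (MGF) of the error may be infinite in our setting, so we bound the MGF of the *number of failed users* (Lemma 3.2). Lemma 3.1 makes this possible for non-quadratic costs and state-dependent noise. Lemma 3.3 shows that, after discarding a few users, every network has linear volume growth in the Green distance. Linear growth is exactly what a finite variance can control.

**Paper Organization.** Section 2 describes the setting, Section 3 states the results, Section 4 outlines the proofs, and Section 5 concludes. Full proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\ell=\log(1/\delta)$, and assume $\ell\ge1$. Users' vectors are stacked as rows of a matrix $v\in\mathbb R^{n\times d}$, and $|v|\in\mathbb R^n$ is the vector of their Euclidean norms. Vector inequalities are entrywise. The $(i,j)$ entry of the matrix power $W^a$ is $W^a_{ij}$.

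## 2. Problem Setup and DSGD

The users minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. In iteration $t$, user $i$ draws a sample $\xi_i^t$ and computes a stochastic gradient $g_i(x_i^t;\xi_i^t)=\nabla f_i(x_i^t)+z_i^t$. Starting from deterministic models, DSGD performs the update

$$x_i^{t+1}=\sum_j W_{ij}\big(x_j^t-\alpha_t g_j(x_j^t;\xi_j^t)\big).$$

Let $\hat x_i^t$ be the deterministic iterates of the same method with exact gradients. We study the number of users that the noise displaces by at least $\epsilon$:

$$N_T(\epsilon)=\#\{i:\|x_i^{T+1}-\hat x_i^{T+1}\|\ge\epsilon\}.$$

When stating rates, we add the deterministic distance from $\hat x_i^{T+1}$ to the minimizer $x^\star$ of $f$. We set $\Delta_x=\max_i\|x_i^1-x^\star\|$.

## 3. Main Results

### 3.1 Preliminaries

We make the following assumptions throughout.

**(A1)** $W$ is symmetric and stochastic, with $W_{ii}\ge1/2$.

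**(A2)** Each $f_i$ is $\mu$-strongly convex and has $L$-Lipschitz gradients.

**(A3)** Samples are independent across users and iterations. For every $x$, the estimator $g_i(x;\xi_i^t)$ is unbiased and $\mathbb E\|g_i(x;\xi_i^t)-\nabla f_i(x)\|^2\le\sigma^2$.

Any symmetric stochastic matrix satisfies (A1) after averaging with the identity. Assumption (A3) is the usual MSE condition. Let $\kappa=L/\mu$, and let $\lambda$ be the second largest eigenvalue of $W$.

We consider two step-size schedules, each with a final step-size $\alpha$ and a forgetting rate $\eta\le1/2$:

- *Fixed:* $\alpha_t\equiv\alpha\le\frac1{2L}$, with $\eta=\alpha\mu$.
- *Decaying:* $\alpha_t=\frac{2}{\mu(t+t_0)}$ for some $t_0\ge4\kappa$, with $\alpha=\alpha_T$ and $\eta=\frac1{T+t_0}$.

Put $q=1-\eta$ and define

$$G=\sum_{a\ge0}q^aW^a,\qquad n_{\rm eff}=\frac{n}{\eta\operatorname{tr}G}\in[1,n],\qquad \omega^2=\frac{\alpha^2\sigma^2\operatorname{tr}G}{n}=\frac{\alpha^2\sigma^2}{\eta\, n_{\rm eff}}.$$

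The number $n_{\rm eff}$ is a variant of the effective number of neighbours of Vogels et al. (2022). The quantity $\omega^2$ is the MSE scale: for $f_i=\frac\mu2\|x\|^2$, a fixed step-size and noise variance $\sigma^2$, the limiting user-averaged MSE lies in $[\omega^2/8,\omega^2]$.

Our first lemma bounds each user's error by norms of linear functions of the noise. Let $c_t=1-\alpha_t\mu$ and $\rho_t=1-\alpha_tL$. Define $v^1=0$ and $v^{t+1}=W(\rho_tv^t-\alpha_tz^t)$.

**Lemma 3.1.** *For every noise sequence,*

$$|x^{T+1}-\hat x^{T+1}|\le Y^{T+1}:=|v^{T+1}|+\sum_{t=2}^T(c_t-\rho_t)\Big(\prod_{l=t+1}^Tc_l\Big)W^{T+1-t}|v^t|.$$

The second lemma controls how many quantities of this form can be large at once.

**Lemma 3.2.** *Let $(z_k)$ be a finite martingale difference sequence with conditional second moments at most $\sigma^2$. For $i$ in a finite set $U$, let $Y_i=\sum_lK_{il}\|\sum_kb_{lk}z_k\|$, where $K$ and $b$ are deterministic non-negative matrices. For $\epsilon,\theta>0$, define*

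$$\Lambda_k(u)=\sum_{i\in U}\min\Big\{1,\frac{(Kb)_{ik}\,u}{\epsilon}\Big\},\qquad \Gamma_k=\sup_{u>0}\frac{\Lambda_k(u)^2e^{\theta\Lambda_k(u)}}{u^2}.$$

*Then, with $b_l$ denoting the $l$-th row of $b$,*

$$\log\mathbb E\exp\big(\theta\,\#\{i\in U:Y_i\ge\epsilon\}\big)\le\frac{\theta\sigma}{\epsilon}\sum_{i\in U}\sum_lK_{il}\|b_l\|+\theta^2\sigma^2\sum_k\Gamma_k.$$

We call $(Kb)_{ik}$ the *influence* of $z_k$ on $i$. The function $\Lambda_k(u)$ measures how many users an outlier of size $u$ can spoil.

### 3.2 General Networks

Let $\tau_j\ge0$ be the first time that the random walk with transition matrix $W$ visits $j$. The *Green distance* and its balls are

$$\operatorname{dist}(i,j)=\log\frac{G_{jj}}{G_{ij}}=-\log\mathbb E_i[q^{\tau_j}],\qquad B(j,r)=\{i:\operatorname{dist}(i,j)\le r\}.$$

This is the distance of Blachère and Brofferio (2007), applied to the walk killed at rate $\eta$. For $s\ge1$ and $\beta\in(0,1]$, define the covering number

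$$\mathcal H_\beta(s)=\min\Big\{\sum_k(s+r_k):\ \Big|\bigcup_kB(j_k,r_k)\Big|\ge\beta n\Big\},$$

where the minimum is over all finite families of balls.

**Lemma 3.3.** *There is a set $U$ of more than $(1-\beta)n$ users such that, with $M=n/\mathcal H_\beta(s)$,*

$$|B(j,r)\cap U|\le M(s+r)\quad\text{for all }j\in[n],\ r\ge0.\tag{1}$$

The three lemmas lead to our upper bound.

**Theorem 3.4.** *For either schedule, and all $T\ge1$, $s\ge1$ and $\beta\in(0,1/2]$,*

$$\mathbb P\Big(N_T\big(4\kappa e^s\omega/\beta\big)\ge2\beta n\Big)\le\exp\big(-\beta\,\mathcal H_\beta(s)/8\big).$$

The same covering number gives a lower bound.

**Theorem 3.5.** *Take a fixed step-size, $d=1$, $f_i(x)=\mu x^2/2$ and $x_i^1=0$. For all $s\ge1$ and $\beta\in(0,1]$, there is additive noise satisfying (A3), identically distributed over time, such that for all large $T$,*

$$\mathbb P\big(N_T(e^s\omega)\ge\beta n\big)\ge\exp\big(-12\,\mathcal H_\beta(s+\log n)\big).$$

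Note that $\mathcal H_\beta(s+\log n)\le(1+\log n)\mathcal H_\beta(s)$. For fixed $\beta$ and $\kappa$, the two exponents therefore differ by a factor $\mathcal O(\log n)$, while the thresholds and fractions differ by constants.

The logarithm disappears if $W$ is *transitive*, meaning that any user can be mapped to any other by a permutation preserving $W$. In that case $V(r)=|B(j,r)|$ does not depend on $j$, and we define

$$\mathcal E(s)=\min_{r\ge0}\frac{n(s+r)}{V(r)}.$$

For a fixed step-size, let $P^\star(\epsilon)$ be the supremum of $\mathbb P(N_T(\epsilon)\ge n/2)$ over all horizons, dimensions, initial models, and costs and oracles satisfying (A2)-(A3).

**Theorem 3.6.** *Let $W$ be transitive and $s\ge1$.*

1. *For either schedule and every $T$, we have $\mathbb P\big(N_T(40\kappa e^s\omega)\ge n/10\big)\le e^{-\mathcal E(s)/80}$.*
2. *In the setting of Theorem 3.5, there is i.i.d. additive noise satisfying (A3) such that $\mathbb P\big(N_T(e^s\omega)\ge9n/10\big)\ge e^{-80\mathcal E(s)}$ for all large $T$.*

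*Consequently, for a fixed step-size and every $\epsilon\ge(40\kappa)^2\omega$,*

$$\frac1{160}\,\mathcal E\Big(\log\frac\epsilon\omega\Big)\le-\log P^\star(\epsilon)\le80\,\mathcal E\Big(\log\frac\epsilon\omega\Big).$$

*Why we count users.* Theorem 3.5 with $\beta=1/n$ shows that some user's error exceeds $e^s\omega$ with probability at least $(ne^s)^{-12}$. Hence the largest and the average error have polynomial worst-case tails on every network.

*Comparison with Armacki and Sayed (2025).* Their step-sizes are small relative to the spectral gap. If $\alpha\mu\le1-\lambda$, one ball of radius $3\log(2n)$ covers the network, by (2) in Appendix B. Theorem 3.5 then shows that *all* users can fail together with polynomial probability. Thus light tails matter in their regime even for the median user. The exponential bounds arise when users forget old samples faster than the network mixes.

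### 3.3 Rings, Tori and Expanders

We now take $W=(1-\gamma)I+\gamma P$, where $P$ is the simple random walk on a graph and $\gamma\in(0,1/2]$ is the communication weight.

**Theorem 3.7.** *Let the graph be a ring with $n\ge240\ell$ users, and let all $f_i$ have the same minimizer. Use the decaying schedule with $T\ge(n/\ell)^2$, and set*

$$\gamma=\frac{\eta}{q\,(\cosh(240\ell/n)-1)}.$$

*Then, with probability at least $1-\delta$, at least 90% of the users satisfy*

$$\|x_i^{T+1}-x^\star\|^2=\mathcal O\bigg(\frac{\kappa^2\sigma^2\log(1/\delta)}{\mu^2n(T+t_0)}+\frac{t_0^4\Delta_x^2}{(T+t_0)^4}\bigg).$$

*Optimality and linear speed-up.* The leading term has the dependence on $n$, $T$ and $\delta$ that Armacki and Sayed (2025) obtain under sub-Gaussian noise, and it is dimension-free. This dependence is optimal for any method. Indeed, for scalar quadratics with Gaussian noise, the median of the users' models estimates a Gaussian mean from $nT$ samples, so the standard lower bound applies (Catoni, 2012). The tuning uses $\delta$ and $T$, but not $\sigma$.

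To compare graphs, fix the step-size and let $\epsilon_\delta=\inf\{\epsilon:P^\star(\epsilon)\le\delta\}$. An isolated user has a steady-state MSE of order $\alpha\sigma^2/\mu$. We therefore define the best *speed-up at confidence $1-\delta$* as

$$S_\delta=\sup_{\alpha,\gamma}\frac{\alpha\sigma^2/\mu}{\epsilon_\delta^2}.$$

**Theorem 3.8.** *For each $D$ there is a constant $C$ such that, on the torus $\mathbb Z_m^D$ with $n=m^D$, $m\ge3$ and $C\log n\le\ell\le m/C$,*

$$S_\delta\asymp\begin{cases}n/\ell,&D=1,\\[2pt] n\big/\big(\ell^2\log(n/\ell^2)\big),&D=2,\\[2pt] n^{2/D}/\ell^2,&D\ge3,\end{cases}$$

*with constants depending only on $D$ and $\kappa$. On any vertex-transitive graph with $n\ge3$ whose walk $P$ has spectral gap $g$, we have $S_\delta=\mathcal O(1/g)$ once $\ell\ge C\log n$, for an absolute constant $C$.*

*Network effect.* Under light tails, every connected network eventually achieves a linear speed-up, and better connectivity shortens the transient. Under finite variance, the order is reversed. The speed-up is linear up to logarithms exactly in the dimensions where the lattice walk is recurrent. The complete graph and transitive expanders give only a constant speed-up, however they are tuned.

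### 3.4 Heterogeneous Costs

Theorems 3.4 and 3.6 allow arbitrary heterogeneity. However, the usual bound on the bias of $\hat x^t$ is small only when $\alpha\mu\ll1-\lambda$, and then all users can fail together. In this regime the time axis can play the role of the ring. Let $\zeta^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$.

**Theorem 3.9.** *Let $\lambda<1$, $T\ge40\kappa\ell$ and $\alpha_t\equiv20\ell/(\mu T)$. With probability at least $1-\delta$, at least 80% of the iterations $t\in[T]$ satisfy*

$$\Big(\frac1n\sum_i\|x_i^{t+1}-x^\star\|\Big)^2=\mathcal O\bigg(\frac{\kappa^2\sigma^2\ell}{\mu^2nT}+\frac{\kappa^2\ell^2}{\mu^2T^2}\Big(\frac{\sigma^2}{1-\lambda}+\frac{\zeta^2}{(1-\lambda)^2}\Big)+\delta^4\Delta_x^2\bigg).$$

For $\delta\le1/(nT)$, the last term is of higher order. The leading term has a linear speed-up and does not depend on the network.

## 4. Proof Outlines and Discussion

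*Proof sketch of Theorem 3.4.* Influence decays exponentially in the Green distance, so an outlier of size $u$ spoils a ball of radius about $\log u$. By Lemma 3.3, this ball contains about $M\log u$ users of $U$. For $\theta=1/(4M)$, the factor $e^{\theta\Lambda_k(u)}$ thus grows like a small power of $u$, which a second moment controls. Lemma 3.2 then gives an exponent of order $\theta n\asymp\mathcal H_\beta(s)$.

*Proof sketch of the lower bounds.* One outlier of the right age, with size proportional to $e^{2r}$, spoils a whole ball of radius $r$. Placing one at each center of an optimal cover proves Theorem 3.5. On transitive networks we also sum over the positions of the outliers. Together with a lower bound on return probabilities, this removes the $\log n$.

*Relation to earlier techniques.* Replacing a count by a Lipschitz surrogate is standard in the analysis of medians of means (Lugosi and Mendelson, 2019). There, a sample affects one term of the count, whereas here it affects all of them. Lemma 3.3 is a discrete relative of the covering lemmas of Cartan and Frostman.

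*Limitations.* The guarantees concern most users or most iterations, not a prescribed one. A geometric median turns such a majority into one accurate point (Minsker, 2015). The lower bounds concern fixed step-sizes and long runs. We have not optimized the dependence on $\kappa$.

## 5. Conclusion

Under finite variance, the probability that most users of DSGD fail is governed by a covering number in the Green distance. A ring averages ordinary noise while containing outliers well enough to attain the sub-Gaussian rate, and well-connected networks cannot do both. Directed networks, non-convex costs and infinite variance remain open.

# Appendix

## A. Introduction

Appendix B collects elementary facts and Appendix C proves the lemmas. Appendices D, E and F prove the theorems of Sections 3.2, 3.3 and 3.4, respectively.

## B. Useful Facts

**Costs.** The function $h=\frac L2\|\cdot\|^2-f_i$ is convex, and so is $\frac{L-\mu}2\|\cdot\|^2-h$. Hence $\nabla h(x)=Lx-\nabla f_i(x)$ is $(L-\mu)$-Lipschitz (Nesterov, 2018, Theorem 2.1.5).

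**The walk.** By (A1), the eigenvalues $\lambda_l$ of $W$ lie in $[0,1]$. Thus $W^a_{jj}$ is non-increasing in $a$ and at least $1/n$. Decomposing at the first visit to $j$ gives

$$W^a_{ij}=\sum_{b=0}^a\mathbb P_i(\tau_j=b)W^{a-b}_{jj}\ge\mathbb P_i(\tau_j\le a)\,W^a_{jj}.$$

Summing the equality against $q^a$ gives $G_{ij}=\mathbb E_i[q^{\tau_j}]G_{jj}$. The strong Markov property gives the triangle inequality for $\operatorname{dist}$. Since $\sum_iG_{ij}=1/\eta$, a transitive network satisfies $n_{\rm eff}=\sum_ie^{-\operatorname{dist}(i,j)}$.

**The diameter.** Let $\lambda<1$. We have $\eta G=\int_0^\infty e^{-t}\exp(-tq(I-W)/\eta)\,dt$. The entries of the matrix exponential are non-negative, and at least $1/n-e^{-tq(1-\lambda)/\eta}$. Integrating over $t\ge\eta\log(2n)/(q(1-\lambda))$ and using $\eta G_{jj}\le1$ gives

$$\operatorname{diam}:=\max_{i,j}\operatorname{dist}(i,j)\le\Big(1+\frac{\eta}{q(1-\lambda)}\Big)\log(2n).\tag{2}$$

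**Mass outside a ball.** If $U$ satisfies (1), then for every $j$ and $r\ge0$,

$$\sum_{i\in U:\,\operatorname{dist}(i,j)\ge r}e^{-\operatorname{dist}(i,j)}\le\int_r^\infty|B(j,x)\cap U|\,e^{-x}dx\le M(s+r+1)e^{-r}.\tag{3}$$

**The MSE scale.** For $f_i=\frac\mu2\|x\|^2$, a fixed step-size and noise variance $\sigma^2$, the limiting user-averaged MSE is $\frac{\alpha^2\sigma^2}{n}\sum_l\lambda_l^2/(1-q^2\lambda_l^2)$. This is at most $\omega^2$. It is at least $\omega^2/8$ by Chebyshev's sum inequality, since $1+q\lambda_l\le2$ and $\frac1n\sum_l\lambda_l^2\ge1/4$.

## C. Technical Results

**Proof of Lemma 3.1.** Let $\Psi_j(x)=x-\alpha_t\nabla f_j(x)$. By Appendix B, the map $x\mapsto\Psi_j(x)-\rho_tx$ is $(c_t-\rho_t)$-Lipschitz. Hence $\Psi_j$ is $c_t$-Lipschitz.

Put $e^t=x^t-\hat x^t-v^t$, so that $e^1=0$. Then

$$e_i^{t+1}=\sum_jW_{ij}\Big(\big[\Psi_j(x_j^t)-\Psi_j(\hat x_j^t+v_j^t)\big]+\big[\Psi_j(\hat x_j^t+v_j^t)-\Psi_j(\hat x_j^t)-\rho_tv_j^t\big]\Big).$$

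Therefore $|e^{t+1}|\le W\big(c_t|e^t|+(c_t-\rho_t)|v^t|\big)$. Unrolling this recursion and adding $|v^{T+1}|$ proves the claim. ∎

**Proof of Lemma 3.2.** Define

$$Q_l^k=\Big(\Big\|\sum_{k'\le k}b_{lk'}z_{k'}\Big\|^2+\sigma^2\sum_{k'>k}b_{lk'}^2\Big)^{1/2},\qquad F_k=\sum_{i\in U}\min\Big\{1,\frac1\epsilon\sum_lK_{il}Q_l^k\Big\}.$$

Each $(Q_l^k)^2$ is a supermartingale in $k$. By Jensen's inequality, so are $Q_l^k$ and $F_k$. The initial value satisfies $F_0\le\frac\sigma\epsilon\sum_{i,l}K_{il}\|b_l\|$, and the final value is at least $\#\{i\in U:Y_i\ge\epsilon\}$.

Let $Z_k=(\|z_k\|^2+\sigma^2)^{1/2}$. Viewing $Q_l^k$ as a Euclidean norm, the triangle inequality gives $|Q_l^k-Q_l^{k-1}|\le b_{lk}Z_k$. Hence $|F_k-F_{k-1}|\le\Lambda_k(Z_k)$. Using $e^x\le1+x+\frac12x^2e^{|x|}$ and conditioning on the past,

$$\mathbb E_{k-1}\,e^{\theta(F_k-F_{k-1})}\le1+\frac{\theta^2}2\Gamma_k\,\mathbb E_{k-1}Z_k^2\le\exp(\theta^2\sigma^2\Gamma_k).$$

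Iterating over $k$ completes the proof. ∎

**Proof of Lemma 3.3.** Start with $U=[n]$. While some ball violates (1), remove its users from $U$. A removed ball of radius $r_k$ deletes more than $M(s+r_k)$ users. So the process stops, and $\sum_k(s+r_k)<n/M=\mathcal H_\beta(s)$. By the definition of $\mathcal H_\beta(s)$, the removed balls cover fewer than $\beta n$ users. ∎

By (A3), the vectors $z_j^t$, ordered first by time and then by user, form a martingale difference sequence with conditional second moments at most $\sigma^2$. Moreover,

$$v^{t+1}=-\sum_{k\le t}\alpha_k\Big(\prod_{l=k+1}^t\rho_l\Big)W^{t+1-k}z^k.\tag{4}$$

Thus the entries of $Y^{T+1}$ have the form required by Lemma 3.2. We next bound their coefficients.

**Lemma C.1.** *For either schedule, the influence of $z_j^{T+1-a}$ on $Y_i^{T+1}$ is at most $\alpha q^{a-1}W^a_{ij}$. Furthermore, $\sigma\sum_{i,l}K_{il}\|b_l\|\le2\kappa n\omega$.*

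*Proof.* For $k\le t\le T$, we have

$$\alpha_k\prod_{l=k+1}^tc_l\le\alpha_tq^{t-k}.\tag{5}$$

For the fixed schedule this is an equality. For the decaying schedule, the left side equals

$$\alpha_t\,\frac{k+t_0-1}{t+t_0-1}=\alpha_t\prod_{l=k+1}^t\Big(1-\frac1{l+t_0-1}\Big),$$

and each factor in the product is at most $q$.

By (4), the matrix of influences of $z^k$ is $\alpha_kW^{T+1-k}$ times

$$\prod_{l=k+1}^T\rho_l+\sum_{t=k+1}^T\Big(\prod_{l=k+1}^{t-1}\rho_l\Big)(c_t-\rho_t)\prod_{l=t+1}^Tc_l=\prod_{l=k+1}^Tc_l,$$

where the sum telescopes. The first claim now follows from (5).

By (4), (5) and $\rho_l\le c_l$, the squared coefficients of $v_j^{t+1}$ sum to at most $\alpha_t^2\sum_{a\ge0}q^{2a}W_{jj}^{2a+2}\le\alpha_t^2G_{jj}$. Since the columns of $W$ sum to one,

$$\sum_{i,l}K_{il}\|b_l\|\le\Big[\alpha_T+(L-\mu)\sum_{t=2}^T\alpha_{t-1}\alpha_t\prod_{l=t+1}^Tc_l\Big]\sum_j\sqrt{G_{jj}}.$$

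For the fixed schedule, the bracket is at most $\kappa\alpha$. For the decaying schedule, each summand equals $2\alpha_T/(\mu(T+t_0-1))$, so the bracket is at most $2\kappa\alpha$. Finally, $\alpha\sigma\sum_j\sqrt{G_{jj}}\le n\omega$ by the Cauchy–Schwarz inequality. ∎

## D. Proofs for General Networks

### D.1 Upper Bounds

**Proposition D.1.** *Let $U$ satisfy (1) for some $M>0$ and $s\ge1$. Let $\beta\le1/2$ and $\epsilon=4\kappa e^s\omega/\beta$. Then*

$$\mathbb P\big(\#\{i\in U:Y_i^{T+1}\ge\epsilon\}\ge\beta n\big)\le e^{-\beta n/(8M)}.$$

*Proof.* We apply Lemma 3.2 with $\theta=1/(4M)$. Fix a user $j$ and an age $a\ge1$, which identify the noise vector $z_j^{T+1-a}$. Write $h_i=q^{a-1}W^a_{ij}$ and $y=\alpha u/\epsilon$. By Lemma C.1, the function $\Lambda_k(u)$ for this vector is at most

$$\Lambda:=\sum_{i\in U}\min\{1,yh_i\}\le y.$$

For integers $r\ge0$, let $m_r(a)$ be the sum of $h_i$ over those $i\in U$ with $\operatorname{dist}(i,j)\ge r$. Since $q\ge1/2$, we have $\sum_aq^{a-1}W^a_{ij}\le2G_{ij}$. Then (3) gives

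$$\sum_am_r(a)\le2G_{jj}M(s+r+1)e^{-r}.\tag{6}$$

Choose $r=\max\{0,\lfloor\Lambda/(2M)-s\rfloor\}$, so that $\theta\Lambda\le(s+r+1)/2$. We claim that $\Lambda\le2y\,m_r(a)$. For $r=0$ this is immediate. For $r\ge1$, it follows from (1), because

$$\Lambda\le M(s+r)+y\,m_r(a)\le\Lambda/2+y\,m_r(a).$$

Together with $\Lambda\le y$, the claim shows that, for every $y>0$,

$$\frac{\Lambda^2e^{\theta\Lambda}}{y^2}\le2\sum_{r\ge0}m_r(a)\,e^{(s+r+1)/2}.$$

Summing over $a$ and using (6),

$$\sum_a\Gamma_{(j,a)}\le\frac{4\alpha^2G_{jj}M}{\epsilon^2}\,e^{(s+1)/2}\sum_{r\ge0}(s+r+1)e^{-r/2}\le\frac{60\,\alpha^2G_{jj}Me^s}{\epsilon^2}.$$

Here we used that the series is at most $9.01s$, and that $s\le e^{s/2}$.

We now sum over $j$. By Lemmas 3.2 and C.1, the log-MGF of the count is at most

$$\theta n\Big(\frac{2\kappa\omega}\epsilon+\frac{15e^s\omega^2}{\epsilon^2}\Big)\le\theta n\Big(\frac\beta{2e}+\frac{15\beta^2}{16e}\Big)\le\frac{\theta n\beta}2.$$

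Markov's inequality completes the proof. ∎

**Proof of Theorem 3.4.** Take $U$ from Lemma 3.3. If at least $2\beta n$ users fail, then at least $\beta n$ of them lie in $U$. Apply Lemma 3.1 and Proposition D.1. ∎

**Proof of Theorem 3.6, part 1.** The set $U=[n]$ satisfies (1) with $M=n/\mathcal E(s)$. Apply Lemma 3.1 and Proposition D.1 with $\beta=1/10$. ∎

### D.2 Lower Bounds

For $r\ge0$, let $a_r$ be the least integer with $q^{a_r}\le e^{-r}/4$. Define the window of ages $\mathcal A_r=\{a_r,\dots,a_r+\lfloor1/\eta\rfloor\}$. Since $q^{1/\eta}\ge1/4$, we have $a_r\ge1/\eta$. Consequently,

$$|\mathcal A_r|\ge1/\eta,\qquad\max\mathcal A_r\le2a_r,\qquad q^{a-1}\ge e^{-r}/16\ \text{ for }a\in\mathcal A_r.\tag{7}$$

If $i\in B(j,r)$, then $\mathbb P_i(\tau_j\le a_r)\ge\mathbb E_i[q^{\tau_j}]-q^{a_r}\ge e^{-r}/2$. The first-visit inequality of Appendix B now gives

$$q^{a-1}W^a_{ij}\ge\frac{e^{-2r}}{32}\,W^a_{jj}\qquad\text{for }i\in B(j,r),\ a\in\mathcal A_r.\tag{8}$$

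Let $\epsilon=e^s\omega$. Both constructions use the noise $z_j^t=-u_j(\xi_j^t-\pi_j)$, where $\xi_j^t$ is Bernoulli with mean $\pi_j=\sigma^2/u_j^2$. We set $u_j=y_j\epsilon/\alpha$, with $y_j\ge n_{\rm eff}$ chosen below. Then

$$\pi_j/\eta=n_{\rm eff}\,e^{-2s}/y_j^2\le1,$$

so the noise is well defined and satisfies (A3).

For the quadratic costs, $x^{T+1}=-\alpha\sum_{a=1}^Tq^{a-1}W^az^{T+1-a}$. The centering terms contribute at least

$$-\max_j\frac{\alpha u_j\pi_j}{\eta}=-\frac{n_{\rm eff}\,\omega^2}{\epsilon\min_jy_j}\ge-\epsilon.$$

Hence

$$\frac{x_i^{T+1}}{\epsilon}\ge-1+\sum_{a,j}y_j\,q^{a-1}W^a_{ij}\,\xi_j^{T+1-a}.\tag{9}$$

Given a radius $r$ and $T\ge2a_r$, call $j$ *active* if $\xi_j^{T+1-a}=1$ for some $a\in\mathcal A_r$. Users are active independently, and

$$\mathbb P(j\text{ is active})\ge1-e^{-\pi_j/\eta}\ge\frac{n_{\rm eff}\,e^{-2s}}{2y_j^2}.\tag{10}$$

**Proof of Theorem 3.5.** Take balls $B(j_k,r_k)$ attaining $\mathcal H_\beta(s+\log n)$. By optimality, their centers are distinct. Give user $j_k$ the radius $r_k$ and the noise above with $y_{j_k}=64ne^{2r_k}$. Leave all other users noiseless.

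Suppose that every center is active. By (8), (9) and $W^a_{jj}\ge1/n$, every covered user has $x_i^{T+1}\ge\epsilon$. By (10), this event has probability at least

$$\prod_k2^{-13}n^{-2}e^{-2s-4r_k}\ge\exp\Big(-12\sum_k(s+\log n+r_k)\Big).\qquad∎$$

**Proof of Theorem 3.6, part 2.** Let $r$ attain $\mathcal E(s)$. Write $V=V(r)$ and $M=V/(s+r)$, so that (1) holds with $U=[n]$. From $n_{\rm eff}=\sum_ie^{-\operatorname{dist}(i,j)}$ and (3),

$$Ve^{-r}\le n_{\rm eff}\le M(s+1)\le2V.$$

*Step 1: return probabilities.* Put $r'=2r+7$. By (3) and $G_{jj}=1/(\eta n_{\rm eff})$,

$$\sum_{b\in\mathcal A_r}q^b\sum_{i\notin B(j,r')}W^b_{ij}\le\frac{M(s+r'+1)e^{-r'}}{\eta\,n_{\rm eff}}\le\frac{9e^{-7}e^{-r}}\eta<\frac{e^{-r}}{64\eta}.$$

By (7), $\sum_{b\in\mathcal A_r}q^b\ge e^{-r}/(32\eta)$. So for some $b\in\mathcal A_r$, the $j$-th column of $W^b$ has mass at least $1/2$ on $B(j,r')$. This ball has at most $M(s+r')\le8V$ users. Every $a\in\mathcal A_r$ satisfies $a\le2b$, so the Cauchy–Schwarz inequality gives

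$$W^a_{jj}\ge W^{2b}_{jj}=\sum_i(W^b_{ij})^2\ge\frac1{32V}.$$

*Step 2: the noise.* Take $y_j=2^{11}Ve^{2r}$ for every $j$. By Step 1, (8) and (9), an active user $j$ makes all of $B(j,r)$ fail. By (10), each user is active with probability at least $p_0/V$, where $p_0=2^{-23}e^{-2s-5r}$.

*Step 3: covering.* Place a Poisson number of independent uniform points on $[n]$, with mean $np_0/V$. Users are occupied independently, each with probability at most $p_0/V$. So the active set stochastically dominates the occupied set.

Let $k=\lceil3n/V\rceil\le4n/V$. The probability of exactly $k$ points is at least $e^{-n/V}(p_0/4)^{4n/V}$. On a transitive network $\operatorname{dist}$ is symmetric. Hence, given $k$ points, a user lies outside all their balls with probability $(1-V/n)^k\le e^{-3}$. By Markov's inequality, the balls cover at least $9n/10$ users with conditional probability at least $1/2$. Therefore

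$$-\log\mathbb P\big(N_T(\epsilon)\ge9n/10\big)\le\frac nV(72+8s+20r)\le80\,\mathcal E(s).$$

For the final claim, take $s=\log(\epsilon/\omega)$ in part 2. In part 1, take $s'=s-\log(40\kappa)\ge s/2$, and note that $\mathcal E(s')\ge\mathcal E(s)/2$. ∎

## E. Proofs for Rings, Tori and Expanders

For $W=(1-\gamma)I+\gamma P$, put $R^2=q\gamma/\eta$ and $\chi=R^2/(1+R^2)$. Then

$$\eta G=\big(I+R^2(I-P)\big)^{-1}=(1-\chi)(I-\chi P)^{-1}.$$

Thus $e^{-\operatorname{dist}(i,j)}=\mathbb E_i[\chi^{\tau_j}]$ for the walk $P$. Also, $n_{\rm eff}$ increases with $R$ and is at most $1+2R^2$.

**Lemma E.1.** *On $\mathbb Z_m^D$ with $m\ge3$, define $\nu>0$ by $\cosh\nu=1+D/R^2$.*

1. *If $\nu\le1$, then $\mathcal E(1)\ge\nu m/3$.*
2. *If $R\ge1$, then $\operatorname{diam}\le D\big(\nu m/2+2\log n+\log(4D)\big)$.*
3. *If $2\le R\le m$, then $n_{\rm eff}$ is of order $R$ for $D=1$, $R^2/\log R$ for $D=2$, and $R^2$ for $D\ge3$.*

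*Proof.* Consider a coordinate hyperplane at distance $k\le m/2$ from the start of the walk, and let $\tau$ be its hitting time. Solving the one-step recursion gives

$$\mathbb E[\chi^\tau]=\frac{\cosh(\nu(m/2-k))}{\cosh(\nu m/2)}\in[e^{-\nu k},\,2e^{-\nu k}].\tag{11}$$

1. To hit $j$, the walk must hit every coordinate hyperplane through $j$. Hence $\operatorname{dist}(i,j)\ge\nu\|i-j\|_\infty-\log2$. It follows that $V(r)\le\min\{m,3(1+r)/\nu\}^D\le3m^{D-1}(1+r)/\nu$, which proves the claim.

2. By (11), some point $x$ with first coordinate $k$ has $\operatorname{dist}(0,x)\le\nu k+\log n$. Reflection in that hyperplane and the triangle inequality give $\operatorname{dist}(0,2ke_1)\le2\nu k+2\log n$. Neighbours are at distance at most $\log(2D/\chi)\le\log(4D)$, which handles odd displacements. Each coordinate needs a displacement of at most $m/2$, and we sum over the coordinates.

3. The eigenvalues of $I-P$ are of order $\|k\|^2/m^2$, for integer vectors $k\in(-m/2,m/2]^D$. Grouping them by $h=\|k\|_\infty$,

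$$\frac1{n_{\rm eff}}\asymp\frac1{m^D}\Big(1+\sum_{1\le h\le m/2}\frac{h^{D-1}}{1+R^2h^2/m^2}\Big)\asymp R^{-D}+\frac{m^{2-D}}{R^2}\sum_{m/R<h\le m/2}h^{D-3}.$$

Evaluating the last sum gives the three cases. ∎

We will also use that $R\le\sqrt{2D}/\nu$ always, and that $R\ge\sqrt D/\nu$ when $\nu\le1$.

**Proof of Theorem 3.7.** The choice of $\gamma$ gives $\nu=240\ell/n\le1$. It is admissible, since $\gamma\le4\eta/\nu^2\le1/2$. Lemma E.1 gives $\mathcal E(1)\ge80\ell$. On the ring a hyperplane is a single point, so (11) gives

$$n_{\rm eff}\ge\sum_{k=0}^{n-1}e^{-\nu k}\ge\frac1{2\nu}.$$

By Theorem 3.6, with probability at least $1-\delta$, at least 90% of the users satisfy

$$\|x_i^{T+1}-\hat x_i^{T+1}\|^2\le(40e\kappa)^2\omega^2\le(40e\kappa)^2\,\frac{8\nu\sigma^2}{\mu^2(T+t_0)}.$$

Every exact local step fixes $x^\star$ and contracts by $c_t$. Hence $\|\hat x_i^{T+1}-x^\star\|\le\Delta_x\prod_tc_t\le\Delta_xt_0^2/(T+t_0)^2$. Adding the two errors proves the theorem. ∎

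**Proof of Theorem 3.8.** Recall that $\alpha\sigma^2/\mu=n_{\rm eff}\,\omega^2$ for a fixed step-size.

*Lower bound on tori.* Choose $R$ so that $\nu=240\ell/m$, and choose $\alpha$ small enough that $\gamma\le1/2$. For large $C$, we have $2\le R\le m$ and $R\asymp m/\ell$. Lemma E.1 and Theorem 3.6 give $\epsilon_\delta\le40e\kappa\omega$. Thus $S_\delta\ge n_{\rm eff}/(40e\kappa)^2$, which has the stated order by part 3 of Lemma E.1.

*Upper bound.* Fix any $\alpha$ and $\gamma$. Take the scalar quadratic costs with Gaussian noise of variance $\sigma^2$. By Appendix B and transitivity, for large $T$ each $x_i^{T+1}$ is Gaussian with variance at least $\omega^2/16$. So $\mathbb P(|x_i^{T+1}|<\omega/16)\le1/5$. Markov's inequality gives $P^\star(\omega/16)\ge3/5>\delta$. The speed-up is therefore at most $256\,n_{\rm eff}$.

Next, $\mathcal E(\log n)\le\log n+\operatorname{diam}$. If the right side is below $\ell/80$, then part 2 of Theorem 3.6 gives $\epsilon_\delta\ge n\omega$, and the speed-up is at most $1$. We may therefore assume

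$$\log n+\operatorname{diam}\ge\ell/80.\tag{12}$$

On a torus with $C$ large, (12) and part 2 of Lemma E.1 force either $R<1$ or $D\nu m/2\ge\ell/160$. In both cases $R\le C'm/\ell$, where $C'$ depends only on $D$. Monotonicity of $n_{\rm eff}$ and part 3 of Lemma E.1 give the stated upper bounds.

On a graph with spectral gap $g$, we have $1-\lambda=\gamma g$. So (2) reads $\operatorname{diam}\le(1+1/(gR^2))\log(2n)$. For large $C$, (12) forces $R^2\le1/g$. Hence $n_{\rm eff}\le1+2/g=\mathcal O(1/g)$. ∎

## F. Proofs for Heterogeneous Costs

**Proof of Theorem 3.9.** We apply Lemma 3.2 with $U=[T]$ and $\theta=\eta$ to the quantities $\bar Y_t=\frac1n\sum_iY_i^{t+1}$. By Lemma C.1, the influence of $z_j^k$ on $\bar Y_t$ is at most $\alpha q^{t-k}/n$ for $t\ge k$. It is zero for $t<k$.

With $y=\alpha u/(n\epsilon)$, each function in Lemma 3.2 is thus at most $\Lambda=\sum_{a\ge0}\min\{1,yq^a\}$. If $y\le1$, then $\eta\Lambda\le y$. If $y>1$, then $\eta\Lambda\le2+\log y\le2\sqrt y$. In both cases,

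$$(\eta\Lambda)^2e^{\eta\Lambda}\le30y^2.$$

Take $\epsilon=60\kappa\omega$, and note that $\alpha^2\sigma^2/n\le\eta\omega^2$. Summing over the $nT$ noise vectors and using Lemma C.1,

$$\log\mathbb E\exp\big(\eta\,\#\{t:\bar Y_t\ge\epsilon\}\big)\le\eta T\Big(\frac{2\kappa\omega}\epsilon+\frac{30\omega^2}{\epsilon^2}\Big)\le\frac{\eta T}{20}.$$

So the count reaches $T/10$ with probability at most $e^{-\eta T/20}=\delta$. The eigenvalues of $G$ give

$$\omega^2\le\frac{\alpha\sigma^2}{\mu n}+\frac{\alpha^2\sigma^2}{1-\lambda}.$$

It remains to bound the bias. View $\hat x^t$ as DSGD for the costs $f_i-\langle\nabla f_i(x^\star),\cdot\rangle$, driven by the deterministic noise $z_i^t=\nabla f_i(x^\star)$. These costs share the minimizer $x^\star$, so their noiseless run is within $q^t\Delta_x$ of $x^\star$ after $t$ steps. Since $\sum_iz_i^t=0$, formula (4) gives $\frac1n\sum_i\|v_i^t\|\le\alpha\zeta/(1-\lambda)$. Lemma 3.1 then yields

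$$\frac1n\sum_i\|\hat x_i^{t+1}-x^\star\|\le q^t\Delta_x+\frac{\kappa\alpha\zeta}{1-\lambda}.$$

For $t\ge T/10$, we have $q^t\le\delta^2$. Discard the earlier iterations and those with $\bar Y_t\ge\epsilon$. With probability at least $1-\delta$, at least 80% of the iterations remain, and each of them satisfies

$$\frac1n\sum_i\|x_i^{t+1}-x^\star\|\le60\kappa\omega+\frac{\kappa\alpha\zeta}{1-\lambda}+\delta^2\Delta_x.$$

Squaring and substituting $\alpha=20\ell/(\mu T)$ completes the proof. ∎
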